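# Signed SOCP algorithms in noisy compressed sensing: an exact analysis for arbitrary matrices and random signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For large Gaussian matrices, Stojnic determined how the error of second-order cone programming (SOCP) depends on the magnitudes of an unknown sparse vector. He also located the breaking point at which the signed SOCP, which knows the signs of the entries, becomes infeasible. We let the matrix be arbitrary and assume instead that the known signs are independent fair coin flips. Equivalently, the vector is nonnegative and the columns receive random signs.

Our main result is an identity valid in every dimension and for every noise vector, radius and choice of magnitudes. With ties broken towards the true vector, the error of the signed SOCP has exactly the distribution of the error of the unsigned SOCP in which a random half of the coordinates is confined to symmetric intervals around the true values. A zero coordinate in that half is simply deleted.

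For white Gaussian noise we deduce that the squared smallest feasible radius concentrates, and we bound its mean from both sides. For matrices in general position we identify the radii at which a breaking point exists. We also determine the exact worst-case error of sign-constrained least squares in every convex loss of polynomial growth. This holds for the fitted vector always, and for the coefficients when the relevant columns are independent.

**Index Terms: Noisy linear systems; SOCP; sign constraints; feasibility; universality.**

## 1 Introduction

A basic task in compressed sensing is to estimate a vector $\tilde x\in\mathbb R^n$ with $k$ nonzero entries from

$$y=A\tilde x+v, \tag{1}$$

where $A$ is an $m\times n$ matrix and $v$ is noise. A standard method [2] is the *general SOCP*

$$\min_x\|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le r. \tag{2}$$

If signs $s_i\in\{-1,1\}$ with $s_i\tilde x_i\ge0$ are known for all coordinates, one can use the *signed SOCP*

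$$\min_x\|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le r,\qquad s_ix_i\ge0,\quad 1\le i\le n. \tag{3}$$

Stojnic [1] analyzed both programs for i.i.d. Gaussian $A$ and $v$. He worked in the linear regime $m=\alpha n$, $k=\beta n$, with all nonzero magnitudes equal to a number $x_{mag}$. His two separate calculations lead to closely parallel formulas. In both, the error approaches its worst-case ("generic") value as $x_{mag}$ grows. The signed program has one further feature: for some radii it is infeasible when $x_{mag}$ is below a *breaking point*. We ask how much of this picture survives when nothing is assumed about the matrix.

Precise asymptotics are now available for many convex estimators with Gaussian matrices [3, 4], including nonnegative least squares [5]. There are extensions to independent entries [6] and to rotationally invariant matrices [7], and noiseless thresholds are known for certain structured matrices [8]. The closest model to ours is that of Dudeja, Sen and Lu [9], who also combine a deterministic matrix with random column signs. Their theorem is asymptotic. It requires every power of the Gram matrix to be entrywise close to a multiple of the identity, and its conclusion about minimizers needs strong convexity. For fixed signs, [10, 11] bound the error of nonnegative least squares under conditions on the design.

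Exact statements for essentially all matrices are known in the conic setting, where magnitudes play no role. Donoho and Tanner [12] used Wendel's theorem [13] to compute the probability that a noiseless nonnegative solution is unique. Klivans and Swartz [14], Lofano and Paolini [15] and Kabluchko [16] counted projections onto the chambers of a hyperplane arrangement.

In this paper $A$ is any fixed matrix and $\tilde x_i=s_ia_i$. The magnitudes $a_i\ge0$ are arbitrary, and $s$ is uniform on $\{-1,1\}^n$ and independent of $v$. This is the same as measuring the nonnegative vector $a$ with $A\,\mathrm{diag}(s)$. By conditioning, it covers every random matrix whose law is invariant under column sign changes, including that of [1]. We prove the following.

- Programs (3) and (2) are related by an exact identity in distribution, at every noise vector and every magnitude (Theorem 2). It comes from a general exchange principle for random separable convex penalties (Theorem 1).
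- For Gaussian noise, the squared smallest feasible radius concentrates. If $A$ is in general position, the range of radii with a breaking point does not depend on $A$ (Theorem 3).
- For Gaussian noise, we locate the breaking point within a constant factor, up to a small change of the radius. For random supports and $\|A\|=O(\sqrt n)$, we compute the feasibility curve to first order in $\beta$ (Theorem 4).
- At the smallest feasible radius, (3) becomes sign-constrained least squares. For Gaussian noise, its worst-case error is that of ordinary least squares on the support plus a random half of the other columns (Theorem 5). For the coefficients this requires those columns to be independent. Theorems 6 and 7 treat the choice of the matrix and binary vectors.

Some ingredients are classical. When $a=0$ and $A$ is injective, the least squares case of Theorem 2 is a known bijection from the theory of linear complementarity problems [17]; see also [14–16, 18]. Without the $\ell_1$ objective, a single exchange step is the additivity of the nearest point map [19, Section 4.1]. A related coincidence between symmetric and nonsymmetric Poisson polytopes appears in [20]. We are not aware of an earlier statement of Theorem 1, of the identity for (3), or of the consequences at finite magnitudes.

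Section 2 proves the exchange principle and the identity. Section 3 treats feasibility, and Section 4 the error. Section 5 discusses what remains open.

## 2 SOCP's problem dependent performance – signed versus general $x$

We write $S=\{i:a_i>0\}$ and $k=|S|$. Throughout, $T$ is a uniformly random subset of $\{1,\dots,n\}$, independent of $v$, and $U=T\cup S$. The columns of $A$ are $A_i$. The submatrix $A_T$ has column span $V_T$, and $P_T$ is the orthogonal projection onto $V_T$. We say that $A$ is in *general position* if any $\min(m,n)$ of its columns are linearly independent.

### 2.1 Basic properties of the exchange framework

Let $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. Denote its right derivative by $f'(t)\in[-\infty,+\infty]$, with the value $-\infty$ to the left of the domain and $+\infty$ to the right of it. If $\phi$ is finite and strongly convex, then $\phi+f$ has a unique minimizer $\hat t$, and

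$$\hat t\le t\iff f'(t)\ge-\phi'(t). \tag{4}$$

Indeed, for $t$ in the domain, both sides say that $\phi+f$ is nondecreasing on $[t,\infty)$. Outside the domain, (4) follows from the convention. This device is familiar from one-dimensional M-estimation [21]. It shows that, for a random $f$, the law of $\hat t$ depends only on the laws of the individual variables $f'(t)$.

Now let $L:\mathbb R^n\to\mathbb R$ be strongly convex, and let $h_1,\dots,h_n$ be independent random closed proper convex functions. Assume that each has finitely many realizations. Let $\hat w$ minimize $L(w)+\sum_jh_j(w_j)$. Fix $i$, condition on all $h_j$ with $j\ne i$, and put

$$\phi(t)=\min_{w:\,w_i=t}\Big(L(w)+\sum_{j\ne i}h_j(w_j)\Big).$$

This function is finite and strongly convex, and the minimum is attained at a unique point $w(t)$. Neither $\phi$ nor the curve $w(\cdot)$ involves $h_i$. Moreover, by (4),

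$$\hat w=w(\hat w_i),\qquad P(\hat w_i\le t)=P\big(h_i'(t)\ge-\phi'(t)\big). \tag{5}$$

So the law of the *whole vector* $\hat w$ is unchanged if we replace $h_i$ by another independent random function whose derivative has the same law at each $t$.

**Theorem 1 (Exchange principle).** *Let $f_1,\dots,f_n$ be independent random closed proper convex functions on $\mathbb R$, each with finitely many realizations. Let $\bar f_1,\dots,\bar f_n$ be another such family. The following are equivalent.*

*(i) For all $i$ and $z$, the minimizers of $\frac12(t-z)^2+f_i(t)$ and $\frac12(t-z)^2+\bar f_i(t)$ have the same law.*

*(ii) For all $i$ and $t$, the variables $f_i'(t)$ and $\bar f_i'(t)$ have the same law.*

*(iii) For every strongly convex $L:\mathbb R^n\to\mathbb R$, the minimizers of $L(w)+\sum_if_i(w_i)$ and $L(w)+\sum_i\bar f_i(w_i)$ have the same law.*

*Proof.* By (4), statement (i) says that $P(f_i'(t)\ge z-t)=P(\bar f_i'(t)\ge z-t)$ for all $t$ and $z$. This is (ii). To obtain (iii), take the two families independent of each other and use (5) to replace $f_i$ by $\bar f_i$, one index at a time. Finally, (iii) with $L(w)=\frac12\sum_i(w_i-z)^2$ gives (i). ∎

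Thus penalties that are equivalent in scalar denoising remain equivalent however the loss couples the coordinates.

### 2.2 Problem dependent consequences of the framework

We work with the error $w=x-\tilde x$, so that $y-Ax=v-Aw$. The *outcome* of a program is the symbol $\emptyset$ if the program is infeasible. Otherwise it is the error of least Euclidean norm among the solutions. This convention has no effect when the solution is unique.

Take $T$ independent of $s$. We will compare (3) with

$$\min_x\|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le r,\qquad|x_i-\tilde x_i|\le a_i,\quad i\notin T. \tag{6}$$

Program (3) is feasible exactly when $r\ge r_{min}$, where

$$r_{min}=\min\{\|y-Ax\|_2:\ s_ix_i\ge0\text{ for all }i\}. \tag{7}$$

Let $w_{ls}$ be the outcome of (7). We will compare it with the outcome $w_{(T)}$ of

$$\min\{\|v-Aw\|_2:\ |w_i|\le a_i\text{ for }i\notin T\}, \tag{8}$$

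a program that does not involve $s$. Both minima are attained, because linear images of polyhedra are closed.

Let $\iota(\cdot)$ equal $0$ when its condition holds and $+\infty$ otherwise. For $\lambda\in\{0,1\}$ set

$$f_i(t)=\lambda|t+s_ia_i|+\iota(s_it\ge-a_i),$$
$$\bar f_i(t)=\lambda|t+s_ia_i|+\iota(i\in T\text{ or }|t|\le a_i).$$

Their right derivatives are as follows.

| | $t<-a_i$ | $-a_i\le t<a_i$ | $t\ge a_i$ |
|---|---|---|---|
| $f_i'$, when $s_i=1$ | $-\infty$ | $\lambda$ | $\lambda$ |
| $f_i'$, when $s_i=-1$ | $-\lambda$ | $-\lambda$ | $+\infty$ |
| $\bar f_i'$, when $i\in T$ | $-\lambda$ | $s_i\lambda$ | $\lambda$ |
| $\bar f_i'$, when $i\notin T$ | $-\infty$ | $s_i\lambda$ | $+\infty$ |

In each column, $f_i'(t)$ and $\bar f_i'(t)$ have the same law. Hence Theorem 1 applies.

First take $\lambda=0$ and $L(w)=\|v-Aw\|_2^2+\epsilon\|w\|_2^2$. As $\epsilon\downarrow0$, the minimizers tend to $w_{ls}$ and $w_{(T)}$. Indeed, each regularized minimizer has norm at most that of the least-norm solution, and each of its limit points is a solution. Therefore $w_{ls}$ and $w_{(T)}$ have the same law.

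Next take $\lambda=1$ and

$$L(w)=M\,(\|v-Aw\|_2-r)_+^2+\epsilon\|w\|_2^2.$$

Fix a realization of either program, and call the regularized minimizer $w_{M,\epsilon}$.

Suppose that the realization is feasible. Comparison with a feasible point shows that, as $M\to\infty$, the vectors $w_{M,\epsilon}$ stay bounded and their constraint violation tends to zero. They therefore converge to the unique feasible minimizer of $\|\tilde x+w\|_1+\epsilon\|w\|_2^2$. As $\epsilon\downarrow0$, this point converges to the outcome, by the argument just given.

There are only finitely many infeasible realizations. So there is an $r'>r$ such that $\|v-Aw_{M,\epsilon}\|_2\ge r'$ for all of them and for all $M,\epsilon$. Replace $w_{M,\epsilon}$ by $\emptyset$ whenever this inequality holds. The resulting variables have the same law for the two programs, and their iterated limits are the outcomes.

**Theorem 2 (Signed versus general $x$).** *Fix any $A$, $v$, $a\ge0$ and $r\ge0$. Let $s$ and $T$ be uniform and independent.*

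*(a) The outcomes of (3) and (6) have the same distribution.*

*(b) The vectors $w_{ls}$ and $w_{(T)}$ have the same distribution. In particular, $r_{min}$ is distributed as $\mathrm{dist}(v,K_T)$, where*

$$K_T=V_T+\sum_{i\notin T}[-a_i,a_i]A_i. \tag{9}$$

*Proof.* Combine Theorem 1 with the table and the two limits above. ∎

**Remark 1.** Let $w_{gen}$ be the outcome of the general SOCP (2) run on the columns in $U$ only. It equals the outcome of (6) unless it violates one of the bounds $|w_i|\le a_i$, $i\in S$. Hence the total variation distance between the outcome of (3) and $w_{gen}$ is at most the probability of such a violation. For strong signals, knowing the signs amounts to deleting a random half of the zero coordinates.

**Remark 2.** When $v=0$ and $r=0$, those bounds are slack at $\tilde x$. So $\tilde x$ solves the signed problem with exactly the probability that it solves the general problem on $A_U$. This explains a relation between the two Gaussian thresholds used in [1], namely $\alpha_w^+(\beta)=\frac{1+\beta}2\,\alpha_w\big(\frac{2\beta}{1+\beta}\big)$.

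**Remark 3.** The signs cannot be fixed arbitrarily. If $A$ has positive entries, $a=0$ and all $s_i=1$, then $r_{min}$ is at least the norm of the negative part of $v$, however large $n$ is.

## 3 SOCP's problem dependent performance – feasibility

From now on $v=\sigma g$, where $g$ is a standard normal vector. The main benefit of Theorem 2 is that $K_T$ is *symmetric* about the origin, whereas the original constraint set is not.

### 3.1 Basic properties of symmetric sets

Let $K=-K$ be a nonempty closed convex set, and let $p=\Pi_K$ be the nearest point map. It is odd and 1-Lipschitz, and it is the gradient of the convex function $\frac12(\|g\|_2^2-\mathrm{dist}^2(g,K))$. Thus $Ep(g)=0$. The Jacobian $H$ of $p$ is almost everywhere symmetric, with $0\preceq H\preceq I$. For a unit vector $\eta$, the Gaussian Poincaré inequality and integration by parts give

$$E\langle p(g),\eta\rangle^2\le E\|H\eta\|_2^2\le E\,\eta^\top H\eta=E\langle g,\eta\rangle\langle p(g),\eta\rangle. \tag{10}$$

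We use (10) to bound the effect of adding one line to $K$. Assume first that $K$ is compact, and put $D_\tau=I-(1-\tau)\eta\eta^\top$ for $0\le\tau\le1$. For $\tau>0$, the minimum of $\|g-D_\tau z\|_2^2$ over $z\in K$ is attained at a unique point. With $p_\tau=\Pi_{D_\tau K}(g)$, the envelope theorem gives

$$\frac d{d\tau}E\,\mathrm{dist}^2(g,D_\tau K)=-\frac2\tau E\langle g-p_\tau,\eta\rangle\langle p_\tau,\eta\rangle.$$

This is nonpositive, by (10) applied to $D_\tau K$. At $\tau=0$ we have

$$\mathrm{dist}^2(g,D_0K)=\mathrm{dist}^2(g,K+\mathbb R\eta)+\langle g,\eta\rangle^2.$$

By continuity in $\tau$,

$$0\le E\,\mathrm{dist}^2(g,K)-E\,\mathrm{dist}^2(g,K+\mathbb R\eta)\le1. \tag{11}$$

For unbounded $K$, intersect with growing balls and use dominated convergence.

We also need a comparison of the kind proved by Hargé [22]. Suppose that $K$ lies in a subspace with orthogonal projection $P$, so that $0\preceq H\preceq P$. Let $b_t$ and $b_t'$ be independent standard Brownian motions in $\mathbb R^m$. Since $Ep(b_1)=0$, the Clark–Ocone formula gives

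$$p(b_1)=\int_0^1H_t\,db_t,\qquad H_t=E[H(b_1)\mid b_t].$$

Here $H_t^2\preceq H_t\preceq P$. Define

$$Z=\int_0^1H_t\,db_t+\int_0^1(P-H_t^2)^{1/2}\,db_t'.$$

The underlying martingale has quadratic variation $tP$, so $Z$ has the law of $Pg$. Also $E[Z\mid b]=p(b_1)$. By Jensen's inequality, for every convex $\Phi$ of polynomial growth,

$$E\Phi(\Pi_K(g))\le E\Phi(Pg). \tag{12}$$

### 3.2 Feasibility of (3)

***1) The radii at which the signal matters***

By (9), $V_T\subseteq K_T\subseteq V_U$. As $a\to0$, the distance from $v$ to $K_T$ tends to its distance to $V_T$. Once all $a_i$, $i\in S$, are large enough, it equals the distance to $V_U$. Given $T$, the squared distances from $g$ to these two subspaces are chi-squared variables.

We next bound the fluctuations. Here we allow $a_1,\dots,a_n$ to be independent random variables, independent of $s$, $T$ and $v$. Put

$$D=\mathrm{dist}(v,K_T)/\sigma,\qquad R=E[D^2\mid T,a].$$

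Let $K'$ be the set (9) with the $i$th column omitted. Whatever $a_i$ is, and whether or not $i\in T$, we have $K'\subseteq K_T\subseteq K'+\mathbb RA_i$. By (11), the data of one coordinate can therefore change $R$ by at most $1$. McDiarmid's inequality gives

$$P\big(|R-ER|>t\sqrt n/2\big)\le2e^{-t^2/2}. \tag{13}$$

Given $T$ and $a$, the variable $D$ is a 1-Lipschitz function of $g$. Its mean is at most $\sqrt m$, and its variance is at most $1$. Gaussian concentration then gives

$$P\big(|D^2-R|>1+t^2+2t\sqrt m\big)\le2e^{-t^2/2}. \tag{14}$$

**Theorem 3 (Feasibility).** *Let $A$ be arbitrary, $s$ uniform and $v\sim N(0,\sigma^2I)$.*

*(a) For every fixed $a$, with the convention $\chi_0^2=0$,*

$$P\big(\sigma^2\chi^2_{m-\mathrm{rank}A_T}\le r^2\big)\le P\big(\text{(3) is feasible}\big)\le P\big(\sigma^2\chi^2_{m-\mathrm{rank}A_U}\le r^2\big).$$

*The lower bound is the limit as $a\to0$. The upper bound is the limit as $\min_{i\in S}a_i\to\infty$.*

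*(b) For fixed or independent random magnitudes and every $t>0$,*

$$P\Big(|r_{min}^2-Er_{min}^2|>\sigma^2\big(1+t^2+2t\sqrt m+t\sqrt n/2\big)\Big)\le4e^{-t^2/2}.$$

*Proof.* Apply Theorem 2(b). Part (a) follows from the inclusions above, and part (b) from (13) and (14). ∎

**Remark.** In general position, $\mathrm{rank}A_T=\min(m,|T|)$, and likewise for $U$. The bounds in (a) are then the same for all matrices. Consider the linear regime with $r^2=c\,\sigma^2n$ and $c>0$. Binomial and chi-squared tail bounds show that each of the following holds with probability exponentially close to one.

- If $c>\alpha-\frac12$, then (3) is feasible, whatever the magnitudes.
- If $c<\alpha-\frac{1+\beta}2$, then (3) is infeasible, whatever the magnitudes.
- If $c$ lies strictly between these values, then (3) is infeasible for sufficiently small magnitudes and feasible for sufficiently large ones.

The first case contains both universally feasible scenarios of [1], namely $c>\alpha$ and $\alpha\le\frac12$.

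***2) Locating the breaking point***

By Theorem 3(b), the breaking point is governed by $Er_{min}^2$. This quantity does depend on the matrix. To describe it, define

$$Q_T(a)=\min\big\{\|I-AJ\|_F^2:\ J\in\mathbb R^{n\times m},\ \|J_i\|_2\le a_i\text{ for }i\notin T\big\},$$

where $J_i$ is the $i$th row of $J$. This is a convex program in which neither the noise nor the signs appear. Put $Q(a)=EQ_T(a)$.

Fix $T$, and scale so that $\sigma=1$. For a lower bound, let $w=w_{(T)}$ and $J=E[wg^\top]$. The expectation exists because the coordinates of $w$ outside $T$ are bounded, and the others equal $A_T^+(g-A_{T^c}w_{T^c})$. For $i\notin T$ and a unit vector $\eta$,

$$J_i\eta=E\,w_i\langle g,\eta\rangle\le\sqrt{2/\pi}\,a_i.$$

Bessel's inequality now gives

$$E\,\mathrm{dist}^2(g,K_T)=E\|g-Aw\|_2^2\ge\|I-AJ\|_F^2\ge Q_T\big(\sqrt{2/\pi}\,a\big). \tag{15}$$

For an upper bound we use the random walk of Lovett and Meka [23]. Fix $\theta>0$, and let $J$ attain $Q_T(\theta a)$. Define

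$$z_t=\int_0^t\Gamma_\tau\,db_\tau,$$

where $\Gamma_t$ is the orthogonal projection onto $\{z:J_iz=0\text{ for all }i\in F_t\}$. The set $F_t$ consists of those $i\in S\setminus T$ for which $|J_iz_\tau|$ has reached $a_i$ by time $t$. It changes at most $k$ times, so the process can be constructed piece by piece.

After $i$ enters $F_t$, the value $J_iz_t$ stays constant. The rows $J_i$ with $i\notin U$ vanish. Hence $AJz_1\in K_T$. Furthermore,

$$\|I-AJ\Gamma_t\|_F^2=\|(I-AJ)\Gamma_t\|_F^2+\|I-\Gamma_t\|_F^2\le Q_T(\theta a)+|F_1|.$$

For $i\in S\setminus T$, the continuous martingale $J_iz_t$ has quadratic variation at most $\theta^2a_i^2$ on $[0,1]$. Therefore $P(i\in F_1)\le2e^{-1/(2\theta^2)}$. By Itô's isometry,

$$E\,\mathrm{dist}^2(g,K_T)\le E\|b_1-AJz_1\|_2^2\le Q_T(\theta a)+2|S\setminus T|\,e^{-1/(2\theta^2)}. \tag{16}$$

For sparse random supports we can be more precise. Suppose that each $a_i$ independently equals $x_{mag}$ with probability $\beta$, and $0$ otherwise. Put $B=(I-P_T)A$, whose columns have norms $d_i(T)=\mathrm{dist}(A_i,V_T)$. Then

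$$\mathrm{dist}^2(g,K_T)=\|(I-P_T)g\|_2^2-\max_{|w_i|\le a_i}\big(2g^\top Bw-w^\top B^\top Bw\big). \tag{17}$$

Let $N$ be the off-diagonal part of $B^\top B$. If $N$ is dropped from the quadratic term, the maximum separates over the coordinates. Its expectation over $g$ is then $\sum_i\psi(a_id_i(T))$, where

$$\psi(t)=1-E(|g_1|-t)_+^2.$$

Dropping $N$ changes the maximum by at most $4x_{mag}^2\|N_{S\times S}\|_{cut}$. Here the cut norm is the largest absolute sum of the entries of a submatrix.

Rudelson and Vershynin [24, Theorem 1.5] proved that, for a symmetric $N$ with zero diagonal and such a random $S$,

$$E\|N_{S\times S}\|_{cut}\le C\Big(\beta^2\|N\|_{cut}+\beta^{3/2}\sum_i\|N_i\|_2\Big), \tag{18}$$

where $N_i$ are the columns of $N$ and $C$ is absolute. Our $N$ is the difference of two positive semidefinite matrices with operator norms at most $\|A\|^2$, so $\|N\|\le\|A\|^2$. Consequently both $\|N\|_{cut}$ and $\sum_i\|N_i\|_2$ are at most $n\|A\|^2$.

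**Theorem 4 (Breaking point).** *Let $A$ be arbitrary, $s$ uniform and $v\sim N(0,\sigma^2I)$.*

*(a) For every fixed $a$ and every $\theta>0$,*

$$Q\big(\sqrt{2/\pi}\,a/\sigma\big)\le\frac{Er_{min}^2}{\sigma^2}\le Q(\theta a/\sigma)+k\,e^{-1/(2\theta^2)}.$$

*(b) Suppose that the $a_i$ independently equal $x_{mag}$ with probability $\beta$, and $0$ otherwise. Then, with an absolute implied constant,*

$$\frac{Er_{min}^2}{\sigma^2}=m-E\,\mathrm{rank}A_T-\beta\sum_{i=1}^nE\,\psi\Big(\frac{x_{mag}\,d_i(T)}\sigma\Big)+O\Big(\beta^{3/2}n\,\frac{x_{mag}^2\|A\|^2}{\sigma^2}\Big).$$

*Proof.* Apply Theorem 2(b) and average over $T$. Part (a) follows from (15), (16) and $E|S\setminus T|=k/2$. Part (b) follows from (17) and (18). ∎

**Remark.** Take equal magnitudes in the linear regime, write $q(t)=Q(t\mathbf 1_S)$, and fix $\epsilon>0$. Use Theorems 3(b) and 4(a) with $\theta=1/3$. With probability exponentially close to one, (3) is

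- infeasible if $r^2/\sigma^2<q(0.8\,x_{mag}/\sigma)-\epsilon n$;
- feasible if $r^2/\sigma^2>q(x_{mag}/(3\sigma))+0.012k+\epsilon n$.

Up to this change of the radius, the breaking point of every matrix is located within a factor of $2.4$.

On the scale $\|A\|=O(\sqrt n)$, $x_{mag}=O(\sigma/\sqrt n)$ relevant to [1], the remainder in (b) is $O(\beta^{3/2}n)$. For comparison, the two bounds of Theorem 3(a) differ by about $\beta n/2$ degrees of freedom in general position when $\alpha>\frac{1+\beta}2$.

## 4 SOCP's problem dependent performance – the smallest feasible radius

At $r=r_{min}$, the feasible set of (3) is the solution set of (7). Suppose that $A$ is in general position and $r_{min}>0$. Then this set is a single point. Indeed, all solutions have the same nonzero residual, and optimality fixes every coordinate whose column is not orthogonal to that residual. At most $m-1$ columns remain, and they are independent. So in general position, ties in (7) have probability at most

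$$P(r_{min}=0)\le P(|U|\ge m),$$

which is exponentially small when $\alpha>\frac{1+\beta}2$.

### 4.1 Problem dependent and generic error

For each $v$, Theorem 2(b) says that two uniform measures on $2^n$ points have the same image. Hence there is a bijection from sign vectors to subsets under which $w_{ls}=w_{(T)}$. Choose the first such bijection in a fixed ordering, and let $T$ be the image of $s$. This $T$ is uniform and independent of $v$, and

$$w_{ls}=w_{(T)},\qquad Aw_{ls}=\Pi_{K_T}(v). \tag{19}$$

Since $K_T\subseteq V_U$, inequality (12) bounds convex losses of $\Pi_{K_T}(v)$ by those of $P_Uv$. In the other direction, $K_T$ is the orthogonal sum of $V_T$ and the symmetric set $(I-P_T)K_T$. Therefore

$$\Pi_{K_T}(v)=P_Tv+\Pi_{(I-P_T)K_T}\big((I-P_T)v\big). \tag{20}$$

Given $T$, the two terms are independent, and the second has mean zero.

Let $\xi_T=A_T^+v$, padded with zeros, and define $\xi_U$ in the same way. If $A_U$ is injective, then the padded map $A_U^+$ sends $P_Tv$, $Aw_{ls}$ and $P_Uv$ to $\xi_T$, $w_{ls}$ and $\xi_U$, respectively.

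**Theorem 5 (Error of sign-constrained least squares).** *Let $A$ and $a$ be arbitrary, $s$ uniform and $v\sim N(0,\sigma^2I)$. Let $T$ be as in (19), and let $\Phi$ be convex with polynomial growth.*

*(a) We have $w_{ls}=\xi_U$ whenever $|(\xi_U)_i|\le a_i$ for all $i\in S$.*

*(b) We have $E\Phi(P_Tv)\le E\Phi(Aw_{ls})\le E\Phi(P_Uv)$.*

*(c) For each value of $T$ such that $A_U$ is injective,*

$$E[\Phi(\xi_T)\mid T]\le E[\Phi(w_{ls})\mid T]\le E[\Phi(\xi_U)\mid T].$$

*In particular,*

$$\sigma^2\,\mathrm{tr}(A_T^\top A_T)^{-1}\le E\big[\|w_{ls}\|_2^2\mid T\big]\le\sigma^2\,\mathrm{tr}(A_U^\top A_U)^{-1}.$$

*In (b) and (c), the lower bounds are the limits as $a\to0$, and the upper bounds are the limits as $\min_{i\in S}a_i\to\infty$.*

*Proof.* The vector $\xi_U$ is the least-norm least squares solution supported on $U$. When it satisfies the constraints of (8), it is the outcome of (8). This proves (a). The upper bounds follow from (12) and (19). The lower bounds follow from (20) and Jensen's inequality. The limits follow by dominated convergence, since $\|\Pi_{K_T}(v)\|_2\le\|v\|_2$. ∎

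**Remark.** Large magnitudes are thus the worst case for every matrix, in all these losses at once. If $A$ itself is injective, then $A^+v$ equals $\xi_U$ plus a conditionally independent centered vector. On average over the signs, the constraints then never increase a convex risk of ordinary least squares.

### 4.2 The best matrix

Theorem 5 turns the choice of a matrix into a question about random submatrices. Let $m<n$, and let $A$ be in general position with $\|A\|_F^2\le mn$. This is the average energy of the Gaussian matrix in [1]. Let $S$ be a uniformly random set of size $k$. Given $|U|=u$, the set $U$ is then uniform among the sets of that size.

The bound we need is a form of the optimality of tight frames conjectured in analog coding [25]. We include a short proof and claim no priority for it.

Order the columns at random. For $0\le j<m$, let $\ell_j$ be the expected logarithm of the squared distance from column $j+1$ to the span of the first $j$ columns. By Jensen's inequality, $\ell_0\le\log m$.

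For $j\le m-2$, condition on the first $j$ columns. Project the other columns onto the orthogonal complement of their span, and normalize them. This gives $n-j$ unit vectors $c_i$ in dimension $m-j$. Their Gram matrix has trace $n-j$ and rank at most $m-j$, which yields the Welch bound

$$\sum_{i,l}\langle c_i,c_l\rangle^2\ge\frac{(n-j)^2}{m-j}.$$

Adding column $i$ to the span multiplies the squared distance of column $l$ by $1-\langle c_i,c_l\rangle^2$. Averaging over $i\ne l$ and applying Jensen's inequality, we get

$$\ell_{j+1}-\ell_j\le\log\frac{(n-j)(m-j-1)}{(m-j)(n-j-1)}.$$

These bounds telescope to

$$\ell_{u-1}\le\log\frac{n(m-u+1)}{n-u+1}. \tag{21}$$

**Theorem 6 (Best generic error).** *Let $m<n$, let $A$ be in general position with $\|A\|_F^2\le mn$, and let $S$ be uniform of size $k$. For $\max(k,1)\le u\le m$, the generic error $\xi_U$ of Theorem 5 satisfies*

$$E\big[\|\xi_U\|_2^2\ \big|\ |U|=u\big]\ge\sigma^2\,\frac{u(n-u+1)}{n(m-u+1)}.$$

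*If $A/\sqrt n$ has uniformly random orthonormal rows and $u\le m-2$, the left side averaged over $A$ equals $\sigma^2\frac{u(n-u-1)}{n(m-u-1)}$.*

*Proof.* Each diagonal entry of $(A_U^\top A_U)^{-1}$ is the reciprocal squared distance from one column to the span of the other $u-1$. By Jensen's inequality, the expected trace is at least $ue^{-\ell_{u-1}}$. Now use (21).

For random orthonormal rows, $n\,\mathrm{tr}(A_U^\top A_U)^{-1}$ has the law of $\mathrm{tr}\big(W_1^{-1}(W_1+W_2)\big)$. Here $W_1$ and $W_2$ are independent $u\times u$ Wishart matrices with $m$ and $n-m$ degrees of freedom. The formula follows from $EW_1^{-1}=I/(m-u-1)$ and $EW_2=(n-m)I$. ∎

**Remark.** The ratio $|U|/n$ concentrates at $p=\frac{1+\beta}2$. For $u/n\to p<\alpha$, both expressions in Theorem 6 tend to $\sigma^2p(1-p)/(\alpha-p)$, so this constant is optimal. A Gaussian matrix gives $\sigma^2p/(\alpha-p)$, which is at least twice as large.

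### 4.3 Binary $x$

Binary vectors are listed in [1] as a further direction. For them, random signs are simply random data bits. Let $\tilde x$ be uniform on $\{-1,1\}^n$, and let $\hat x$ minimize $\|y-Ax\|_2$ over $[-1,1]^n$. The asymptotic error rates of $\mathrm{sign}(\hat x)$ for i.i.d. Gaussian matrices were found in [26, 27].

The constraint on $w_i$ is $[-2,0]$ or $[0,2]$, with equal probability. Compare it with the constraint $[-2,2]$ for $i\in T$ and $\{0\}$ for $i\notin T$. In both models, the right derivative of the corresponding function $\iota$ is

- $-\infty$ for $t<-2$;
- uniform on $\{-\infty,0\}$ for $-2\le t<0$;
- uniform on $\{0,+\infty\}$ for $0\le t<2$;
- $+\infty$ for $t\ge2$.

As in Section 2.2, Theorem 1 shows that the two least squares outcomes have the same law.

**Theorem 7 (Box relaxation).** *Let $A$ be in general position, let $\tilde x$ be uniform on $\{-1,1\}^n$, and let $v\sim N(0,\sigma^2I)$ with $\sigma>0$. For any rule for breaking ties,*

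$$0\le P\big(\mathrm{sign}(\hat x)=\tilde x\big)-P\big(|T|<m,\ \|\xi_T\|_\infty<1\big)\le P(|T|\ge m).$$

*Proof.* All bits are correct exactly when $\|w\|_\infty<1$. When the residual is nonzero, $\hat x$ is unique, by the argument at the start of this section.

In the second model, a solution with $\|w\|_\infty<1$ is an unconstrained least squares solution on $T$. So, up to a null set, the event $\{\|w\|_\infty<1,\ Aw\ne v\}$ equals $\{|T|<m,\ \|\xi_T\|_\infty<1\}$. The remaining event $\{Aw=v\}$ almost surely requires $|T|\ge m$. ∎

The right side vanishes for $m>n$ and is exponentially small for $\alpha>\frac12$. Up to this term, the box relaxation has the block error probability of least squares with a random half of the bits revealed.

## 5 Discussion

When the known signs are random, several phenomena computed in [1] for Gaussian matrices follow from convexity and sign symmetry. The signed SOCP is equal in law to a general SOCP with interval constraints on a random half of its coordinates. For Gaussian noise, the symmetry of the resulting sets gives concentration of the feasibility radius and the exact worst case of sign-constrained least squares. No incoherence or spectral assumption is needed for these conclusions.

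Two questions remain open. For $r>r_{min}$, Theorem 2 relates two programs but does not evaluate either in closed form. Our explicit formulas for the coefficient error concern $r=r_{min}$, and they are useful when $m$ exceeds $(n+k)/2$. Also, at a fixed positive sparsity, Theorem 4 locates the breaking point of an arbitrary matrix only approximately. By Theorem 2, finding it exactly amounts to computing the Gaussian distance to a projected zonotope.
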